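# When Can Adaptivity Replace Variance Reduction in Stochastic Mirror Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how fast stochastic mirror descent can be made on nonconvex finite sums by choosing its proximal functions as well as possible. The choice may use the current sample and all derivatives of all components at every iterate so far. Under bounded variance, every such choice needs $\Omega\big(\frac{L\Delta}{\epsilon}\min\{n,\sigma^2/\epsilon\}\big)$ samples to reach squared gradient norm $\epsilon$, even when the components differ only by linear terms. Variance reduction is therefore polynomially faster than the whole family of adaptive mirror descent algorithms. The bound holds on smooth problems with the usual step size restriction, and on ridge-regularized problems with no restriction. It extends to Adam-type momentum up to a logarithm. If the noise has a bounded moment of order $r\ge2$, the exact complexity is obtained by replacing $\sigma^2/\epsilon$ with $(1+\sigma/\sqrt\epsilon)^{r/(r-1)}$. In particular, under bounded noise a suitably preconditioned single-sample method attains the $\epsilon^{-3/2}$ rate of SPIDER. We also give matching bounds under the P-L condition.

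## 1 Introduction

We consider the composite finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,$$
with smooth, possibly nonconvex components $f_i$ and a proper closed convex function $h$. There are two common ways to improve on proximal stochastic gradient descent (ProxSGD). Variance reduction changes the gradient estimator, as in SVRG (Johnson and Zhang, 2013) and ProxSVRG+ (Li and Li, 2018). Adaptivity changes the geometry of the step, as in AdaGrad (Duchi et al., 2011) and RMSProp.

Li et al. (2020) placed both in one framework. Their adaptive stochastic mirror descent (SMD) may use a new proximal function at every iteration, subject only to a lower bound on its strong convexity. They bounded its complexity by $O(\min\{n\epsilon^{-1},\epsilon^{-2}\})$, and that of its variance reduced version SVRAMD by $O(\min\{n^{2/3}\epsilon^{-1},\epsilon^{-5/3}\})$. From these two upper bounds they concluded that variance reduction accelerates adaptive SMD. They also expected the first bound to be unimprovable, because the framework contains ProxSGD and its full-batch version.

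That reasoning concerns the slowest members of the family. The fastest member could behave quite differently: a proximal function may encode everything observed so far, and it can turn the step by any angle below $90^\circ$. This suggests the following question: *Can a sufficiently clever choice of proximal functions do the work of variance reduction?* We show that the answer depends on the tails of the gradient noise, and that it is negative under the assumptions of Li et al. (2020).

Our contributions are as follows.

1. We prove a lower bound for every rule that selects proximal functions, step sizes and batch sizes. Under bounded variance it equals the complexity of mini-batch ProxSGD, which gives a polynomial separation between adaptivity and variance reduction.
2. We find the exact complexity for every noise moment $r\in[2,\infty]$. For large $n$, the best geometry gains nothing at $r=2$, matches the SVRAMD rate at $r=4$, and matches the SPIDER rate at $r=\infty$.
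3. We obtain the exact complexity under the P-L condition, including its logarithmic factor. We also show that momentum with a fixed parameter improves the nonconvex complexity by at most a logarithmic factor.

## 2 Additional Related Work

### 2.1 Lower Bounds for Self-Adaptive Algorithms

The closest result is due to Drori and Shamir (2020). In our normalization, they proved an $\Omega(\epsilon^{-2})$ bound for SGD with scalar step sizes that are deterministic functions of the inner products among iterates and sampled gradients. Later bounds treat particular updates, such as AdaGrad (Jiang et al., 2024), AdaGrad variants and single-step rules under relaxed smoothness (Crawshaw and Liu, 2025), and Adam (Kim, 2026). We know of no earlier bound that separates arbitrary history-dependent preconditioners or mirror maps from variance reduction. Our skewed two-point noise is of the kind that Reddi et al. (2018) used to make Adam diverge.

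### 2.2 Oracle Lower Bounds and Variance Reduction

Arjevani et al. (2023) proved an $\Omega(\epsilon^{-2})$ bound for all algorithms with a bounded-variance oracle, and Masiha et al. (2026) treated the variance term under the P-L condition. The former bound cannot hold for smooth components, where SPIDER and SpiderBoost need only $O(\min\{\sqrt n\,\epsilon^{-1},\epsilon^{-3/2}\})$ gradients (Fang et al., 2018; Wang et al., 2019). Peng et al. (2026) showed that the factor $\sqrt n$ is optimal for individually smooth sums. Thus no argument based on information alone can give the factor $n$ that we prove.

We use the zero-chain and random rotation techniques of Woodworth and Srebro (2016) and Carmon et al. (2020), and the geometrically shrinking links of Yue et al. (2023). The new ingredient is a chain whose links can be discovered only inside small windows, placed so that most samples forbid travel between consecutive windows. In Arjevani et al. (2023), the algorithm waits for a rare sample in order to learn a direction. Here it already knows the exact gradient, and waits for a rare sample in order to follow it.

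## 3 Problem Setup and Notations

### 3.1 Notations

The norm is Euclidean, $\wedge$ and $\vee$ denote minimum and maximum, and $[n]=\{1,\dots,n\}$. For $\mathcal I\subseteq[n]$, the subscript $\mathcal I$ denotes an average over $\mathcal I$. The Bregman divergence of $\psi$ is $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. We write $F^*=\inf F$ and always assume $F(x_1)-F^*\le\Delta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Assumptions and Definitions for Nonconvex Analysis

We study the following scheme.

> **Algorithm 1: Adaptive SMD.** For $t=1,2,\dots$:
> 1. Choose $b_t\in[n]$, draw a uniformly random batch $\mathcal I_t\subseteq[n]$ of size $b_t$, and set $g_t=\nabla f_{\mathcal I_t}(x_t)$.
> 2. Choose $\alpha_t>0$ and a differentiable convex function $\psi_t$.
> 3. Set $x_{t+1}=\arg\min_x\{\alpha_t\langle g_t,x\rangle+\alpha_th(x)+B_{\psi_t}(x,x_t)\}$.

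**Definition 1.** A *rule* makes the choices in Algorithm 1, decides when to stop, and returns a point $x_{\rm out}$ in the convex hull of the iterates. Each decision is a measurable function of the problem parameters, a random seed, the batches already drawn, and the *local information*. The latter consists of the values and all existing derivatives of every $f_i$ at $x_1,\dots,x_t$. The rule has *budget* $Q$ if always $\sum_tb_t\le Q$.

Thus $\psi_t$ may depend on the current sample, on exact gradients and on exact Hessians.

**Assumption 1.** Each $\psi_t$ is $m$-strongly convex, and $\alpha_t\le m/L$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** For some $r\in[2,\infty]$ and $\sigma>0$, and for all $x$,
$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^r\Big)^{1/r}\le\sigma,$$
where the left side is the maximum over $i$ if $r=\infty$.

The framework of Li et al. (2020) is the case $r=2$, $\alpha_t=m/L$. Our lower bounds hold in each of two settings:

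- **(S)** $h=0$, and the rule obeys Assumption 1.
- **(R)** $h(x)=\frac L4\|x\|^2$, and Assumption 1 is not required.

We measure stationarity by the usual gradient mapping
$$\mathcal G(x)=L\big(x-\operatorname{prox}_{h/L}(x-\nabla f(x)/L)\big).$$
It equals $\nabla F(x)$ in (S) and $\frac23\nabla F(x)$ in (R). It is the generalized gradient of Li et al. (2020) for the Euclidean proximal function. A fixed measure is needed to compare geometries, because their $\psi_t$-dependent measure can be made arbitrarily small at any point by scaling up $\psi_t$.

### 3.3 Assumptions and Definitions for the P-L Condition

**Definition 2.** The function $F$ satisfies the *$\mu$-P-L condition* if $\|\mathcal G(x)\|^2\ge2\mu(F(x)-F^*)$ on $\operatorname{dom}h$. We write $\kappa=L/\mu$.

### 3.4 Comparison Measure

Our lower bounds charge only the budget and give away the local information. In our upper bounds we also report the stochastic first-order oracle (SFO) complexity, which counts every component gradient, including those used to choose $\psi_t$. All rates are expressed through
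$$M_r(\epsilon)=n\wedge\Big(1+\frac{\sigma}{\sqrt\epsilon}\Big)^{r'},\qquad r'=\frac r{r-1}\in[1,2].$$
Note that $M_r(\epsilon)/\lambda\le M_r(\lambda\epsilon)\le M_r(\epsilon)$ for $\lambda\ge1$.

**Table 1.** SFO complexity of reaching $\mathbb E\|\mathcal G\|^2\le\epsilon$, for fixed $L,\Delta,\sigma$.

| Algorithm | Moment | Complexity |
|---|---|---|
| Mini-batch ProxSGD (Ghadimi et al., 2016) | $2$ | $O(n\epsilon^{-1}\wedge\epsilon^{-2})$ |
| ProxSVRG+, Euclidean SVRAMD | $2$ | $O(n^{2/3}\epsilon^{-1}\wedge\epsilon^{-5/3})$ |
| SPIDER, SpiderBoost | $2$ | $O(n^{1/2}\epsilon^{-1}\wedge\epsilon^{-3/2})$ |
| **Algorithm 1, best rule** | $2$ | $\Theta(n\epsilon^{-1}\wedge\epsilon^{-2})$ |
| **Algorithm 1, best rule** | $r$ | $\Theta(n\epsilon^{-1}\wedge\epsilon^{-1-r'/2})$ |
| **The same with fixed momentum** | $r$ | unchanged up to a logarithm |

## 4 Algorithm and Complexity

We first state the lower bound and then give a rule that attains it. The last two subsections treat the P-L condition and momentum.

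### 4.1 A Lower Bound for Every Choice of Proximal Functions

**Theorem 1.** *Let $n\ge1$, $r\in[2,\infty]$ and $L\Delta\ge C\epsilon$. In either (S) or (R), consider any rule with budget*
$$Q\le c\,\frac{L\Delta}{\epsilon}\,M_r(\epsilon).$$
*There is an instance with $x_1=0$, satisfying Assumptions 2 and 3, on which $\mathbb E\|\mathcal G(x_{\rm out})\|^2>\epsilon$. Its components are infinitely differentiable and differ only by linear terms. Its dimension is polynomial in $L\Delta/\epsilon$ and $M_r(\epsilon)$.*

**Remarks.** Appendix A contains the proof, whose idea is as follows. On our instance no step can increase the sampled loss $f_{\mathcal I_t}+h$, whatever the geometry. All but a fraction $p\asymp1/M_r(\epsilon)$ of the losses $f_i+h$ equal one function, which is $F$ plus a small linear tilt. To find a stationary point, the iterates must visit $\Theta(L\Delta/\epsilon)$ windows in order. The windows alternate between the two sides of a hyperplane, so every second one is uphill for the tilted function. Each such climb requires a rare sample, which takes about $1/p$ draws.

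On this instance the SVRG estimator with a full snapshot is exact, so it needs only $n+O(L\Delta/\epsilon)$ gradients. On general instances with $r=2$, ProxSVRG+ needs $O(M_2(\epsilon)+M_2(\epsilon)^{2/3}L\Delta/\epsilon)$ gradients (Li and Li, 2018). This gives the separation.

**Corollary 1.** *Let $r=2$ and $L\Delta/\epsilon\ge CM_2(\epsilon)^{1/3}$. In either setting, the worst-case budget of every rule exceeds the SFO complexity of ProxSVRG+ by a factor $\Omega(M_2(\epsilon)^{1/3})$.*

### 4.2 A Matching Rule: Variance Reduction in the Geometry

The next rule uses the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018) to compute a target point. It then waits for a sample that some admissible metric maps onto the target. That metric is given by the classical symmetric rank-one secant formula. Set
$$s=\frac{\sqrt\epsilon}{17},\quad\eta=\frac1{16L},\quad J=\Big\lceil\frac{L\Delta}{s^2}\Big\rceil,\quad B=n\wedge\Big\lceil\frac{\sigma^2}{s^2}\Big\rceil,\quad K=\lceil\sqrt B\rceil,\quad W=n\wedge\Big\lceil2\vee\Big(\frac{2\sigma}s\Big)^{r'}\Big\rceil.$$

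> **Algorithm 2: A rule for Algorithm 1** with $b_t=1$, $\alpha_t=1/L$ and $\psi_t(x)=\frac1{2L}\langle x,H_tx\rangle$.
>
> Draw $j^*$ uniformly from $[J]$. For rounds $j=1,\dots,j^*-1$, with $\hat x_j$ the iterate at the start of the round:
> 1. If $K$ divides $j-1$, set $v_j=\nabla f_{\mathcal S}(\hat x_j)$ for a fresh batch $\mathcal S$ of size $B$. Otherwise set $v_j=v_{j-1}+\nabla f_{\mathcal S}(\hat x_j)-\nabla f_{\mathcal S}(\hat x_{j-1})$ for a fresh batch of size $K$.
> 2. Set $x_j^+=\operatorname{prox}_{\eta h}(\hat x_j-\eta v_j)$ and $\gamma_j=(\hat x_j-x_j^+)/\eta$. If $\gamma_j=0$, end the round.
> 3. Run at most $W$ iterations of Algorithm 1. In each, set $u=x_t-x_j^+$ and $q=g_t+\gamma_j-v_j-Lu$.
>    - *Success.* If $\langle q,u\rangle>0$, take the step with $H_t=LI+qq^\top/\langle q,u\rangle$ and end the round.
>    - *Waiting.* Otherwise use $H_t=\lambda I$, with the first $\lambda\in\{L,2L,4L,\dots\}$ for which the step has length at most $\eta\|\gamma_j\|/(8W)$ and increases $\langle v_j,\cdot\rangle+h$ by at most $\eta\|\gamma_j\|^2/(8W)$.
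>
> Return the current iterate.

**Theorem 2.** *Let $h$ be any proper closed convex function, let Assumptions 2 and 3 hold, and let $L\Delta\ge\epsilon$. Algorithm 2 obeys Assumption 1 with $m=1$ and achieves $\mathbb E\|\mathcal G(x_{\rm out})\|^2\le\epsilon$. Its budget and SFO complexity are, respectively,*
$$O\Big(\frac{L\Delta}\epsilon M_r(\epsilon)\Big)\qquad\text{and}\qquad O\Big(M_2(\epsilon)+\frac{L\Delta}\epsilon M_r(\epsilon)\Big).$$

**Remarks.** Appendix B contains the proof. The budget matches Theorem 1 for every $r$. So does the SFO complexity if $r=2$ or $\sigma^2\le L\Delta$. Every update is a preconditioned step along one raw stochastic gradient, and the variance reduced estimator enters only through $H_t$. The purpose of the rule is to show that Theorem 1 is sharp. It is not faster than SpiderBoost.

### 4.3 Complexity under the P-L Condition

Define
$$\Sigma_r=\sum_{j\ge0:\ 2^j\epsilon<\Delta}M_r(2^j\mu\epsilon).$$

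**Theorem 3.** *Let $\kappa\ge C$ and $\Delta\ge9\epsilon$, and consider $\mu$-P-L instances satisfying Assumptions 2 and 3.*

1. *In either (S) or (R), every rule with budget $Q\le c\kappa\Sigma_r$ has $\mathbb EF(x_{\rm out})-F^*>\epsilon$ on some instance.*
2. *For any $h$, a rule obeying Assumption 1 achieves $\mathbb EF(x_{\rm out})-F^*\le\epsilon$ with budget $O(\kappa\Sigma_r)$ and SFO complexity $O(\Sigma_2+\kappa\Sigma_r)$.*

**Remarks.** Appendix C contains the proof. For $r=2$, the complexity is $\Theta(n\kappa\log(\Delta/\epsilon))$ when $\sigma^2\ge n\mu\Delta$, and $\Theta(\kappa\log(\Delta/\epsilon)+L\sigma^2/(\mu^2\epsilon))$ when $n\ge\sigma^2/(\mu\epsilon)$. Hence no geometry improves the P-L bound of Li et al. (2020) for adaptive SMD by more than its logarithmic factor.

### 4.4 Extensions to Self-Adaptive Algorithms with Momentum

AdaGrad and RMSProp, with diagonal or full matrices, are rules in the sense of Definition 1. To include momentum, fix $\beta\in[0,1)$ and replace $g_t$ in step 3 of Algorithm 1 by
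$$\bar g_t=\beta_t\bar g_{t-1}+(1-\beta_t)g_t,\qquad\beta_1=0,\quad\beta_t\in[0,\beta],\tag{1}$$
where the rule also chooses $\beta_t$. Adam (Kingma and Ba, 2015), with its bias correction, has $\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)$.

**Theorem 4.** *For each $\beta\in[0,1)$ there are constants $c_\beta,C_\beta>0$ with the following property. Put $Q_*=M_r(\epsilon)L\Delta/\epsilon$, and suppose $L\Delta/\epsilon\ge C_\beta\log(2+Q_*)$. Then the conclusion of Theorem 1 holds, in both settings, for every rule with momentum (1) and budget*
$$Q\le c_\beta\,Q_*/\log(2+Q_*).$$

**Remarks.** Appendix D contains the proof. In setting (R), the theorem covers proximal Adam with a fixed first-moment parameter and any learning rate schedule, second-moment parameter and stabilizing constant.

## 5 Conclusions

We have determined the complexity of adaptive SMD under the best choice of its proximal functions. Under bounded variance, adaptivity gives no worst-case improvement over mini-batch ProxSGD, while variance reduction gives a polynomial one. Under higher moments the geometry can recover part or all of the gain in $\epsilon$, but it cannot improve the term $n/\epsilon$.

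Two cases remain open. For $h=0$ and $\alpha_t\le\lambda m/L$ with $\lambda\ge1$, applying Theorem 1 with $L/\lambda$ in place of $L$ loses a factor $\lambda$. We do not know whether unbounded steps really help there. Also, Theorem 4 does not determine the complexity when $\beta\to1$ as $\epsilon\to0$.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Beck, A. (2017). *First-Order Methods in Optimization.* SIAM.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Crawshaw, M., Liu, M. (2025). Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599.
- Drori, Y., Shamir, O. (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML.*
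- Duchi, J., Hazan, E., Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR.*
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
- Ghadimi, S., Lan, G., Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*
- Jiang, R., Maladkar, D., Mokhtari, A. (2024). Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592.
- Johnson, R., Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS.*
- Kim, J. (2026). Second-moment memory in coordinatewise Adam. arXiv:2608.15824.
- Kingma, D., Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR.*
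- Li, W., Wang, Z., Zhang, Y., Cheng, G. (2020). Variance reduction on general adaptive stochastic mirror descent. arXiv:2012.13760.
- Li, Z., Li, J. (2018). A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS.*
- Masiha, S., Kiyavash, N., Thiran, P. (2026). Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278.
- Nguyen, L., Liu, J., Scheinberg, K., Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML.*
- Peng, Y., Tang, Z., Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Reddi, S., Kale, S., Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR.*
- Wang, Z., Ji, K., Zhou, Y., Liang, Y., Tarokh, V. (2019). SpiderBoost and momentum: Faster variance reduction algorithms. *NeurIPS.*
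- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS.*
- Yue, P., Fang, C., Lin, Z. (2023). On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT.*

# Appendix

## A The Lower Bound in the Nonconvex Problem

### A.1 Auxiliary Lemmas

Fix a $C^\infty$ function $w$ such that
$$w(y)=\tfrac12(y-4)^2\ \text{ for }|y|\ge2,\qquad w=8\ \text{ on }[-1,1],\qquad w'<0\ \text{ on }(-\infty,-1)\cup(1,4).$$
Then $w''$ is bounded, $0\le w\le18+(w')^2$, and $w\ge\frac12$ on $(-\infty,3]$. Fix also a $C^\infty$ function $\Gamma:\mathbb R\to[0,1]$ with $\Gamma=1$ on $(-\infty,\frac18]$, $\Gamma=0$ on $[\frac14,\infty)$ and $|\Gamma'|\le10$.

The first lemma tilts the flat part of $w$, but only within a narrow range of a second variable $z$.

**Lemma 1.** *There are $\zeta\in(0,\frac1{80})$, $c_1>0$ and a $C^\infty$ function $\rho:\mathbb R^2\to[-\frac1{20},\frac1{20}]$ with bounded first and second derivatives such that:*

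- *(a) $\rho(z,y)=0$ for $y\ge3$;*
- *(b) the gradient of $\frac12z^2+w(y)+\rho(z,y)$ has norm at least $c_1$ for $y\le3$;*
- *(c) $\rho(z,y)=\rho(z,0)$ if $|y|<1$ and $z\notin[\zeta,3\zeta]$.*

**Proof.** Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,2]$, $\chi=0$ on $[3,\infty)$ and $|\chi'|\le2$. Let $2\zeta$ be the unique root of $z=\frac1{40}\cos z$, and put
$$G_\circ(z,y)=\tfrac12z^2+w(y)-\tfrac1{40}\chi(y)\sin z.$$
For $2\le y\le3$ we have $\partial_yG_\circ\le-1+\frac1{20}$. For $y\le2$ we have $\nabla G_\circ=(z-\frac1{40}\cos z,\,w'(y))$. Thus the critical points with $y\le3$ form the segment $\{2\zeta\}\times[-1,1]$.

Let $\omega$ be a $C^\infty$ function with values in $[0,1]$ and compact support in $(\zeta,3\zeta)\times(-2,2)$, equal to $1$ on an open neighborhood $\mathcal O$ of this segment. Set
$$\rho(z,y)=-\tfrac1{40}\chi(y)\sin z-\varepsilon_0\,y\,\omega(z,y),\qquad0<\varepsilon_0\le\tfrac1{80}.$$
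Properties (a) and (c) are immediate. On $\mathcal O$, the function in (b) has $y$-derivative $w'(y)-\varepsilon_0<0$. On the compact set $\operatorname{supp}\omega\setminus\mathcal O$, the norm $\|\nabla G_\circ\|$ is bounded away from zero, so a small $\varepsilon_0$ creates no critical point. Hence the gradient in (b) never vanishes for $y\le3$. Its norm tends to infinity at infinity, which proves (b). ∎

**The chain.** Given $a_1\ge\dots\ge a_N>0$, define for $(z,y)\in\mathbb R\times\mathbb R^N$
$$S_k(y)=\sum_{j\le k}a_j^2\,w(y_j/a_j),\qquad A_k=\sum_{j\ge k}a_j^2,$$
$$G(z,y)=\frac{z^2}2+S_N(y)+\sum_{k=1}^Na_k^2\,\Gamma\Big(\frac{S_{k-1}(y)}{a_k^2}\Big)\,\rho\Big(\frac{(-1)^kz}{a_k},\frac{y_k}{a_k}\Big).\tag{2}$$
We call the summands of the last sum *couplings*. A point is *$k$-fresh* if $|y_j|<a_j$ for all $j\ge k$. The $k$-fresh points form an open convex set. The $k$-th *window* is the closed set
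$$\mathcal W_k=\big\{S_{k-1}(y)\le a_k^2/4,\ \ \zeta a_k\le(-1)^kz\le3\zeta a_k\big\}.$$
Let $G^k(z,y)=G(z,y_1,\dots,y_{k-1},0,\dots,0)$, so that $G^{N+1}=G$. Both $G^k$ and membership in $\mathcal W_k$ depend only on $z,y_1,\dots,y_{k-1}$.

**Lemma 2.** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ such that:*

- *(i) $\nabla G$ is $C_0$-Lipschitz, $\min G=0$, and $G(0)\le9A_1$.*
- *(ii) At a $k$-fresh point, $\|\nabla G\|\ge c_0a_k$ and $G\ge7A_k$.*
- *(iii) If $A_k\le\lambda a_k^2$ for all $k$, then $G\le C_0\lambda\|\nabla G\|^2$ everywhere.*
- *(iv) Near a $k$-fresh point, $G=G^{k+1}$. Near a $k$-fresh point outside $\mathcal W_k$, $G=G^k$.*
- *(v) At a $k$-fresh point of $\mathcal W_k$, $|G-8A_k|\le a_k^2$.*

**Proof.** *Values.* The $j$-th coupling has size at most $a_j^2/20$, and it vanishes unless $w(y_j/a_j)\ge\frac12$. So its sum with $a_j^2w(y_j/a_j)$ is nonnegative, and this sum lies in $[7a_j^2,9a_j^2]$ when $|y_j|<a_j$. Also $G=0$ at $z=0$, $y=4a$. This proves the claims about values in (i) and (ii).

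*Local form.* Fix a point. If $y_j>3a_j$ for all $j$, then $G=\frac12z^2+\frac12\|y-4a\|^2$ nearby, and the Hessian bound and (iii) hold there. Otherwise let $l$ be the first index with $y_l\le3a_l$. Near the point, the couplings with $j<l$ vanish by Lemma 1(a). Those with $j>l$ vanish nearby as well, because $S_{j-1}\ge a_l^2/2>a_j^2/4$ at the point. Only the $l$-th coupling remains, and in it
$$S_{l-1}=\tfrac12\sum_{j<l}(y_j-4a_j)^2.$$
The function $v\mapsto\Gamma(\|v\|^2/2)$ has gradient $\Gamma'v$ and Hessian $\Gamma'I+\Gamma''vv^\top$. Both vanish unless $\|v\|^2\le\frac12$, so they are bounded independently of the dimension. The factors $a_l$ cancel in second derivatives, and (i) follows.

*Gradient.* For $j<l$ we have $\partial_{y_j}G=(1+\Gamma'\rho)(y_j-4a_j)$ with $|\Gamma'\rho|\le\frac12$. Therefore
$$\|\nabla G\|^2\ge S_{l-1}/2.\tag{3}$$
If $S_{l-1}\ge a_l^2/8$, this gives $\|\nabla G\|\ge a_l/4$. Otherwise $\Gamma=1$ nearby, and Lemma 1(b), applied to the variables $(z,y_l)$, gives $\|\nabla G\|\ge c_1a_l$. With $c_0=c_1\wedge\frac14$,
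$$\|\nabla G\|\ge c_0a_l.\tag{4}$$
At a $k$-fresh point $l\le k$, which completes (ii).

*Proof of (iii).* The local form gives $|z|\le|\partial_zG|+Ca_l$, and $a_j|w'(y_j/a_j)|\le|\partial_{y_j}G|+Ca_j$ for $j\ge l$. Together with (3) and $w\le18+(w')^2$, this yields $G\le C(\|\nabla G\|^2+A_l)$. Now use $A_l\le\lambda a_l^2$, (4) and $\lambda\ge1$.

*Proof of (iv).* On the $k$-fresh set, no $S_j$ depends on $y_k,\dots,y_N$, and the couplings with $j>k$ vanish. So these variables enter $G$ only through the argument $y_k/a_k$ of the $k$-th coupling. Outside $\mathcal W_k$, that coupling is either zero or independent of $y_k$ by Lemma 1(c).

*Proof of (v).* Here $S_{k-1}\le a_k^2/4$ forces $l=k$. Hence $|G-8A_k|\le(\frac92\zeta^2+\frac14+\frac1{20})a_k^2\le a_k^2$. ∎

**The finite sum.** We allow momentum (1) from here on, so that Appendix D can use the same lemmas. Algorithm 1 is the case $\beta=0$. Put
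$$\Lambda=\frac{4C_0}{1-\beta},\qquad\ell=\frac L\Lambda,\qquad\theta=\frac{1+\beta}2.$$
For orthonormal vectors $u_0,\dots,u_N\in\mathbb R^d$, let $z(x)=\langle u_0,x\rangle$, $y_j(x)=\langle u_j,x\rangle$ and $\Phi(x)=G(z(x),y(x))$. Freshness and windows refer to these coordinates.

Given a tilt $\xi>0$, set
$$p=1\wedge\frac1n\Big\lceil n\Big(\frac{2\ell\xi}\sigma\Big)^{r'}\Big\rceil.$$
Call an index $i\le pn$ *rare*, and call a batch rare if it contains a rare index. Let $\xi_i=-\xi(1-p)/p$ for rare $i$ and $\xi_i=\xi$ otherwise. The instance is
$$f_i(x)=\ell\big(\Phi(x)+\xi_iz(x)\big)-h(x),\qquad x_1=0.\tag{5}$$
The $\xi_i$ average to zero, so $F=\ell\Phi$ and $F^*=0$. Assumption 2 holds because $\ell C_0+L/2\le L$. If $p=1$ there is no noise. If $p<1$, the left side in Assumption 3 is at most $2\ell\xi p^{-1/r'}\le\sigma$. Considering the cases $\sigma\le\ell\xi$ and $\sigma>\ell\xi$ separately gives
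$$M_r(\ell^2\xi^2)/32\le1/p\le M_r(\ell^2\xi^2).\tag{6}$$

Fix a rule with budget $Q$. We may assume $Q\ge1$, since otherwise the output is the $1$-fresh point $0$. Write
$$\delta_t=x_{t+1}-x_t,\qquad\bar\xi_t=\beta_t\bar\xi_{t-1}+(1-\beta_t)\xi_{\mathcal I_t},\qquad D=9A_1+Q\xi^2/p^2.$$
At the final iterate we set $\beta_t=0$.

**Lemma 3.** *In either setting, along every run there are numbers $P_t\ge0$, with $P_1=0$ and with all $P_t=0$ if $\beta=0$, such that*
$$\Phi(x_{t+1})+P_{t+1}+\bar\xi_t\langle u_0,\delta_t\rangle+\|\delta_t\|^2\le\Phi(x_t)+\theta P_t.\tag{7}$$
*Moreover, $P_t\le D$, $\|\delta_t\|^2\le2D$ and $\|x_t\|^2\le2QD$.*

**Proof.** The optimality condition of the update is
$$\bar g_t+\nabla h(x_{t+1})+\big(\nabla\psi_t(x_{t+1})-\nabla\psi_t(x_t)\big)/\alpha_t=0.\tag{8}$$

*Setting (S).* Pairing (8) with $\delta_t$ and using Assumption 1 gives $\langle\bar g_t,\delta_t\rangle\le-L\|\delta_t\|^2$. Write $\bar g_t/\ell=\nabla\Phi(x_t)+\bar\xi_tu_0+e_t$. Then $e_1=0$ and
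$$e_{t+1}=\beta_{t+1}\big(e_t+\nabla\Phi(x_t)-\nabla\Phi(x_{t+1})\big).$$
Put $P_t=\|e_t\|^2/(2C_0)$. Convexity of the square gives
$$P_{t+1}\le\beta P_t+\frac{C_0}{2(1-\beta)}\|\delta_t\|^2.$$
Smoothness and Young's inequality give
$$\begin{aligned}\Phi(x_{t+1})-\Phi(x_t)+\bar\xi_t\langle u_0,\delta_t\rangle&\le\|e_t\|\|\delta_t\|+\Big(\frac{C_0}2-\Lambda\Big)\|\delta_t\|^2\\&\le\frac{1-\beta}2P_t+\Big(\frac{C_0}{1-\beta}+\frac{C_0}2-\Lambda\Big)\|\delta_t\|^2.\end{aligned}$$
In the sum of these two bounds, the coefficient of $\|\delta_t\|^2$ is at most $-\Lambda/2\le-1$. This proves (7).

*Setting (R).* Pairing (8) with $\delta_t$ and using only the convexity of $\psi_t$ gives
$$\langle\bar g_t,\delta_t\rangle+h(x_{t+1})-h(x_t)\le-\tfrac L4\|\delta_t\|^2.\tag{9}$$
The function $\varphi=\Phi-h/\ell$ is concave, because $\Lambda/2\ge C_0$. Hence
$$Z_t(x)=\varphi(x_t)+\langle\nabla\varphi(x_t),x-x_t\rangle+h(x)/\ell$$
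satisfies $Z_t\ge\Phi$ and $Z_t(x_t)=\Phi(x_t)$. Define
$$U_t=\beta_tU_{t-1}+(1-\beta_t)Z_t\ \ge\Phi,\qquad P_t=\big(U_t(x_t)-\Phi(x_t)\big)/\theta.$$
Dividing (9) by $\ell$ and using $\Lambda\ge4$, we obtain
$$U_t(x_{t+1})+\bar\xi_t\langle u_0,\delta_t\rangle+\|\delta_t\|^2\le U_t(x_t)=\Phi(x_t)+\theta P_t.$$
Also $P_{t+1}=(\beta_{t+1}/\theta)\big(U_t(x_{t+1})-\Phi(x_{t+1})\big)\le U_t(x_{t+1})-\Phi(x_{t+1})$. This proves (7).

*The bounds.* Since $|\bar\xi_t|\le\xi/p$, we have $|\bar\xi_t\langle u_0,\delta_t\rangle|\le\frac12\|\delta_t\|^2+\frac12\xi^2/p^2$. There are at most $Q$ steps, so summing (7) gives
$$\Phi(x_t)+P_t+\tfrac12\sum_{i<t}\|\delta_i\|^2\le D.$$
The remaining claims follow from $\Phi\ge0$ and the Cauchy–Schwarz inequality. ∎

Define a counter by $k_1=1$, with $k_{t+1}=k_t+1$ if $k_t\le N$ and $x_t\in\mathcal W_{k_t}$, and $k_{t+1}=k_t$ otherwise. Let $R$ be the number of rare batches in the run.

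**Lemma 4.** *If $d\ge N+16NQ^2D/a_N^2$, then $u_0,\dots,u_N$ can be chosen so that the following event $\mathcal E$ has probability at least $\frac34$: every iterate $x_t$ is $k_t$-fresh, and $R\le8pQ$.*

**Proof.** Fix $u_0$ and draw $u_1,\dots,u_N$ as a uniformly random orthonormal family in $u_0^\perp$. Generate $\mathcal I_t$ as the first $b_t$ entries of an independent random permutation, and include these permutations in the seed.

Consider an auxiliary run in which the local information at $x_t$, including $g_t$, is computed with $G^{k_{t+1}}$ in place of $G$. This run stops if it exhausts the budget or reaches a history on which the rule is undefined. By induction on $t$, the event $\{k_t=k\}$, and the point $x_t$ on this event, are determined by the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Chebyshev's inequality gives
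$$\mathbb P\big(k_t=k,\ \|x_t\|^2\le2QD,\ |y_j(x_t)|\ge a_j\big)\le\mathbb P(k_t=k)\,\frac{2QD}{(d-N)a_N^2}.$$
Sum over $k$, over $j\ge k$, and over the at most $Q$ iterates after $x_1=0$. With probability at least $\frac78$, every auxiliary iterate with $\|x_t\|^2\le2QD$ is $k_t$-fresh.

On this event the two runs coincide. Indeed, suppose they agree up to $x_t$. Lemma 3 gives $\|x_t\|^2\le2QD$, so $x_t$ is $k_t$-fresh. By Lemma 2(iv), both runs then receive the same local information at $x_t$.

Finally, given the past, batch $t$ is rare with probability at most $pb_t$. Thus $\mathbb ER\le pQ$ and $\mathbb P(R>8pQ)\le\frac18$. So $\mathbb P(\mathcal E)\ge\frac34$ on average over the family, and hence for some fixed family. ∎

Let $t_k$ be the time $t$ with $k_t=k$ and $k_{t+1}=k+1$, if there is one, and put
$$\phi(x)=\Phi(x)+\xi z(x).$$
On $\mathcal E$, the iterate $x_{t_k}$ is a $k$-fresh point of $\mathcal W_k$. Lemma 2(v) therefore gives
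$$\phi(x_{t_k})\le8A_k+a_k^2-\xi\zeta a_k\quad(k\text{ odd}),\qquad\phi(x_{t_k})\ge8A_k-a_k^2+\xi\zeta a_k\quad(k\text{ even}).\tag{10}$$

**Lemma 5.** *Let $\beta=0$ and $\xi=11a_1/\zeta$. If $16pQ+2\le\bar k\le N$, then $x_{\rm out}$ is $\bar k$-fresh on $\mathcal E$.*

**Proof.** If $\mathcal I_t$ is not rare, then $\bar\xi_t=\xi$, and (7) gives $\phi(x_{t+1})\le\phi(x_t)$. If $k$ is odd and $t_{k+1}$ exists, then (10) gives
$$\phi(x_{t_{k+1}})-\phi(x_{t_k})\ge-10a_k^2+11a_1a_k>0.$$
So a rare batch is drawn during $[t_k,t_{k+1})$. These intervals are disjoint, and hence the counter never exceeds $2R+2\le\bar k$. All iterates are therefore $\bar k$-fresh, and so is every point of their convex hull. ∎

### A.2 Main Proof

**Proof of Theorem 1.** Take $\beta=0$ and
$$a_1=\dots=a_N=a=\frac{2\sqrt\epsilon}{c_0\ell},\qquad N=\Big\lfloor\frac{\Delta}{9\ell a^2}\Big\rfloor=\Big\lfloor\frac{c_0^2\ell\Delta}{36\epsilon}\Big\rfloor.\tag{11}$$
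Then $F(0)-F^*\le\Delta$ by Lemma 2(i). The hypothesis $L\Delta\ge C\epsilon$ gives $N\ge4$ and $N\ge cL\Delta/\epsilon$.

Take $\xi=11a/\zeta$. Since $\ell\xi$ is a constant multiple of $\sqrt\epsilon$, (6) gives $1/p\ge cM_r(\epsilon)$. So the assumed budget satisfies $Q\le N/(32p)$ if the constant in the theorem is small enough. By Lemmas 4 and 5, the output is $N$-fresh with probability at least $\frac34$. In that case Lemma 2(ii) gives
$$\|\mathcal G(x_{\rm out})\|\ge\tfrac23\ell c_0a=\tfrac43\sqrt\epsilon.$$
Hence $\mathbb E\|\mathcal G(x_{\rm out})\|^2\ge\frac43\epsilon$. Finally, $D/a^2\le9N+CQ/p^2$, so the dimension required in Lemma 4 is polynomial. ∎

## B Convergence of Algorithm 2

### B.1 Auxiliary Lemmas

**Lemma 6.** *For any point $x$, any unit vector $\hat u$ and a uniformly random index $i$,*
$$\mathbb P\big(\langle\nabla f_i(x)-\nabla f(x),\hat u\rangle\ge-s\big)\ge1/W.$$

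**Proof.** Denote the inner product by $X$ and the probability by $\pi$. Since $\mathbb EX=0$, some index has $X\ge0$, so $\pi\ge1/n$. By Hölder's inequality,
$$s(1-\pi)\le\mathbb E[-X\mathbf 1_{X<-s}]=\mathbb E[X\mathbf 1_{X\ge-s}]\le\sigma\pi^{1/r'}.$$
Thus $\pi\ge\frac12$ or $\pi\ge(s/2\sigma)^{r'}$. ∎

For the analysis, let all $J$ rounds be performed, so that $x_{\rm out}=\hat x_{j^*}$. Put $e_j=\|v_j-\nabla f(\hat x_j)\|$, and let $\mathbb E_j$ denote expectation given the history through step 2 of round $j$.

**Lemma 7.** *Algorithm 2 is well defined, $H_t\succeq LI$, and $\|\hat x_{j+1}-\hat x_j\|\le\eta\|\gamma_j\|$. Moreover,*
$$\mathbb E_jF(\hat x_{j+1})\le F(\hat x_j)+\eta\big(-\tfrac14\|\gamma_j\|^2+8e_j^2+4s^2\big).\tag{12}$$

**Proof.** We may assume $\gamma_j\ne0$. As $\lambda\to\infty$, the result $x'$ of a waiting step tends to $x_t\in\operatorname{dom}h$, and $h(x')\le h(x_t)+\|g_t\|\|x'-x_t\|$. So a suitable $\lambda$ exists. Clearly $H_t\succeq LI$ in both cases.

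By the definition of $x_j^+$, we have $\gamma_j-v_j\in\partial h(x_j^+)$. At a success, $H_tu=Lu+q=g_t+\gamma_j-v_j$. Thus
$$0\in g_t+\partial h(x_j^+)+H_t(x_j^+-x_t),$$
and the step lands exactly at $x_j^+$.

The subgradient inequality shows that a successful round decreases $\langle v_j,\cdot\rangle+h$ by at least $\eta\|\gamma_j\|^2$. An unsuccessful round increases it by at most $\eta\|\gamma_j\|^2/8$. In both cases the total displacement is at most $\eta\|\gamma_j\|$. Let $\pi_j$ be the conditional probability of success. By smoothness,
$$\mathbb E_jF(\hat x_{j+1})-F(\hat x_j)\le\eta\Big[\big(-\pi_j+\tfrac18+\tfrac1{32}\big)\|\gamma_j\|^2+e_j\|\gamma_j\|\Big].\tag{13}$$

Suppose that $\|\gamma_j\|\ge2(e_j+s)$. At every attempt, $\|u-\eta\gamma_j\|=\|x_t-\hat x_j\|\le\eta\|\gamma_j\|/8$. With $\hat u=u/\|u\|$, it follows that
$$\langle\gamma_j,\hat u\rangle\ge\tfrac79\|\gamma_j\|,\qquad L\|u\|\le\tfrac9{128}\|\gamma_j\|,\qquad\|\nabla f(x_t)-v_j\|\le e_j+\tfrac1{128}\|\gamma_j\|.$$
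The vector $\hat u$ is fixed before the sample is drawn. On the event in Lemma 6,
$$\langle q,\hat u\rangle\ge\big(\tfrac79-\tfrac{10}{128}\big)\|\gamma_j\|-e_j-s>0.$$
Hence $\pi_j\ge1-(1-1/W)^W\ge\frac12$.

It follows that in all cases $\pi_j\|\gamma_j\|^2\ge\frac12\|\gamma_j\|^2-4e_j^2-4s^2$, because the right side is negative when $\|\gamma_j\|<2(e_j+s)$. Substituting this and $e_j\|\gamma_j\|\le\frac1{16}\|\gamma_j\|^2+4e_j^2$ into (13) proves (12). ∎

### B.2 Main Proof

**Proof of Theorem 2.** Let $V=\sum_{j\le J}\mathbb E\|\gamma_j\|^2$, which is finite because the run has finitely many outcomes. When the estimator is reset, $\mathbb Ee_j^2\le s^2$. In the other rounds its increment is conditionally unbiased, so Assumption 2 gives
$$\mathbb Ee_j^2\le\mathbb Ee_{j-1}^2+\frac{L^2}K\,\mathbb E\|\hat x_j-\hat x_{j-1}\|^2.$$
Each displacement affects fewer than $K$ rounds. Therefore
$$\sum_{j\le J}\mathbb Ee_j^2\le Js^2+L^2\eta^2V=Js^2+V/256.\tag{14}$$
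Summing (12) and using $\Delta/\eta\le16Js^2$, we get
$$V/4\le16Js^2+8(Js^2+V/256)+4Js^2.$$
Thus $V\le128Js^2$, and the sum in (14) is at most $\frac32Js^2$.

The norm of the gradient mapping is nonincreasing in its step size (Beck, 2017, Theorem 10.9), and the proximal map is nonexpansive. Since $\eta\le1/L$, these facts give $\|\mathcal G(\hat x_j)\|\le\|\gamma_j\|+e_j$. Hence
$$\mathbb E\|\mathcal G(x_{\rm out})\|^2\le259s^2\le\epsilon.$$

The budget is at most $JW$, and the estimator uses at most $\lceil J/K\rceil B+2JK\le B+3JK$ further gradients. The claims follow from $J=O(L\Delta/\epsilon)$, $B=O(M_2(\epsilon))$ and $K,W=O(M_r(\epsilon))$. ∎

## C Complexity under the P-L Condition

**Proof of Theorem 3.** *Upper bound.* The proof of Theorem 2 uses the initial gap only in expectation, and Algorithm 2 returns its last iterate. So consecutive runs of it form a single rule. Go through the indices $j$ in $\Sigma_r$ in decreasing order, and run Algorithm 2 with gap $2^{j+1}\epsilon$ and accuracy $2^j\mu\epsilon$. By Definition 2, the expected gap after this stage is at most $2^j\epsilon$, as the next stage requires. Summing the costs in Theorem 2 proves part 2.

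*Lower bound.* Write $M^{(j)}=M_r(2^j\mu\epsilon)$, and let $j_1$ be the largest integer with $9\cdot2^{j_1}\epsilon\le\Delta$. Fix $j\in\{0,\dots,j_1\}$. Take $\beta=0$ and $\nu=\lfloor\kappa/(36C_0^2)\rfloor\ge2$. Use $N=(j+2)\nu$ links, in consecutive blocks of length $\nu$ labeled $i=j+1,j,\dots,0$, with
$$a_k^2=\frac{2^i\epsilon}{4\ell\nu}\quad\text{in block }i.$$
Then $F(0)\le9\ell A_1\le9\cdot2^j\epsilon\le\Delta$. Also $A_k\le2\nu a_k^2$, so Lemma 2(iii) gives
$$\|\mathcal G\|^2\ge\tfrac49\ell^2\|\nabla\Phi\|^2\ge\frac{L}{18C_0^2\nu}\,F\ge2\mu F.$$
Thus the instance (5) satisfies the $\mu$-P-L condition.

With $\xi=11a_1/\zeta$ we have $\ell^2\xi^2\le C2^j\mu\epsilon$, so $1/p\ge cM^{(j)}$ by (6). If $Q\le(j+1)\nu/(32p)$, then Lemma 5 applies with $\bar k=(j+1)\nu+1$. Since $\ell A_{\bar k}=\epsilon/4$, Lemma 2(ii) gives
$$\mathbb EF(x_{\rm out})\ge\tfrac34\cdot\tfrac74\epsilon>\epsilon.$$
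Hence every rule with $Q\le c\kappa M^*$ fails on some instance, where $M^*=\max_{j\le j_1}(j+1)M^{(j)}$.

It remains to show that $\Sigma_r\le CM^*$. At most four terms of $\Sigma_r$ have $j>j_1$, and each is at most $M^{(0)}\le M^*$. For $j\le j_1$, use
$$M^{(j)}\le2\big(1+(n\wedge\lambda_j)\big),\qquad\lambda_j=\big(\sigma^2/(2^j\mu\epsilon)\big)^{r'/2}.$$
The ones sum to $j_1+1\le M^*$. The indices with $\lambda_j\ge n$ form an initial segment on which $M^{(j)}=n$, so their terms $n\wedge\lambda_j$ sum to at most $M^*$. The remaining terms form a geometric sequence with ratio at most $2^{-1/2}$ and first term at most $M^{(0)}$. They sum to at most $4M^*$. ∎

## D The Lower Bound with Momentum

**Proof of Theorem 4.** Use (11) with $\ell=(1-\beta)L/(4C_0)$, and take the larger tilt
$$\xi=\frac{42a}{\zeta(1-\beta)}.$$
We work on the event $\mathcal E$ of Lemma 4. The rare batches cut the iterates into $R+1$ stretches $x_{t'},\dots,x_{t''}$, in each of which the batches $\mathcal I_{t'},\dots,\mathcal I_{t''-1}$ are not rare. We show that a stretch passes only logarithmically many windows.

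*A monotone quantity.* For $t'\le t<t''$ we have $|\bar\xi_t-\xi|\le2(\xi/p)\beta^{t-t'}$, with the convention $0^0=1$. Since $\xi/p\le\sqrt D$ and $\|\delta_t\|\le\sqrt{2D}$, inequality (7) gives
$$\phi(x_{t+1})+P_{t+1}\le\phi(x_t)+\theta P_t+3D\beta^{t-t'}.$$
Define
$$V_t=\phi(x_t)+P_t+\frac{6D}{1-\beta}\beta^{t-t'}\ \ge\phi(x_t).$$
Because $3+\frac{6\beta}{1-\beta}=\frac{6\theta}{1-\beta}$, we obtain
$$V_{t+1}\le\theta V_t+(1-\theta)\phi(x_t)\le V_t.\tag{15}$$

*Windows within a stretch.* Call an odd $k$ *internal* if $t_k$ and $t_{k+1}$ both lie in $[t',t'']$. The internal indices are consecutive odd numbers. For such $k$, put
$$X_k=V_{t_k}-8A_k-\frac{32a^2}{1-\beta}.$$
By (10), $\phi(x_{t_k})\le8A_k$. Together with $P_t\le D$, this gives $X_k\le7D/(1-\beta)$. By (15) and (10),
$$V_{t_k}\ge\phi(x_{t_{k+1}})\ge8A_k-9a^2+\frac{42a^2}{1-\beta},$$
so $X_k\ge a^2$. If $k+2$ is internal too, then
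$$V_{t_{k+2}}\le V_{t_k+1}\le8A_k+\theta(V_{t_k}-8A_k).$$
Since $8A_{k+2}=8A_k-16a^2$ and $16+\frac{32\theta}{1-\beta}=\frac{32}{1-\beta}$, this says that $X_{k+2}\le\theta X_k$. A stretch therefore has at most
$$\tau=1+\frac2{1-\beta}\log\frac{7D}{(1-\beta)a^2}$$
internal indices.

*Counting.* Every other odd $k$ for which $t_{k+1}$ exists has a rare batch in $[t_k,t_{k+1})$, so there are at most $R$ of them. Hence the counter never exceeds
$$2\big(R+(R+1)\tau\big)+2=2(R+1)(\tau+1)\le(16pQ+2)(\tau+1).$$
This is at most $N$ provided that
$$N\ge4(\tau+1)\qquad\text{and}\qquad Q\le\frac N{32p(\tau+1)}.\tag{16}$$

By (6) and (11), $N$ and $1/p$ are within factors depending only on $\beta$ of $L\Delta/\epsilon$ and $M_r(\epsilon)$, respectively. For $Q\le Q_*$, the ratio $D/a^2$ is therefore at most a $\beta$-dependent multiple of $Q_*^3$. Thus $\tau+1\le C'_\beta\log(2+Q_*)$ for some $C'_\beta$ depending only on $\beta$, and (16) holds for large enough $C_\beta$ and small enough $c_\beta$. The output is then $N$-fresh with probability at least $\frac34$. As in the proof of Theorem 1, this gives $\mathbb E\|\mathcal G(x_{\rm out})\|^2\ge\frac43\epsilon$. ∎
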